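# Budget Lifetime versus Regret in Truthful Multi-Edge Model Auctions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Edge AI model auctions buy $K$ models per edge per time slot from one shared budget. A provider that wins on one edge can therefore prolong its profit by lowering its losing bids on other edges. We determine the price of removing this incentive, for $N$ providers with equally good models and fixed costs in $[1,\rho]$. The benchmark is the lifetime of per-edge critical-price auctions under honest bidding. For $K=1$, a number of edges divisible by $N$, and a common stopping time, the best fraction of this lifetime compatible with truthfulness and sub-linear selection regret is exactly $1/(1+N\ln(1+(\rho-1)/N))$. If edges may stop separately, we find the exact fraction for every $K$, and it still vanishes as the market and $\rho$ grow. With separate stopping and linear regret, however, a mechanism that is truthful in expectation serves every edge for $1/8$ of the benchmark, less $N+1$ slots, in every market. In that model, for fixed $K$ and $\eta\to0$, guaranteeing a fraction $\eta$ in all markets costs a regret of $(1+o(1))\,\eta/(K\ln(1/\eta))$ times the budget, and this is optimal.**

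***Index Terms*—Edge AI, Auction, Budget Feasibility, Multi-Parameter Mechanism Design, Lower Bound.**

## I. Introduction

Zhang et al. [1] propose `AucLearn` for buying inference models for many edges. In each slot, each edge selects $K$ providers and pays them critical prices. All payments come from one budget, and the system stops when it runs out. Their analysis bounds the number of non-optimal selections logarithmically and addresses truthfulness for one bid in one slot.

A provider, however, cares about its profit over all edges and slots. Take two edges, $K=1$, budget $B$, and two equally good providers with cost vectors $(1,\rho)$ and $(\rho,1)$. Both critical prices are $\rho$, so the system lasts $B/(2\rho)$ slots. If provider 1 bids just above $1$ on the second edge, it still loses there. Yet the system now lasts about $B/(\rho+1)$ slots, and its profit grows by a factor of about $2\rho/(\rho+1)$. We ask how much of the lifetime any truthful repair can keep. There are three obstacles.

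**Influential Losing Bids:** The benchmark lifetime is set by losing bids, whose owners have profits at stake elsewhere.

**Multi-Parameter Providers:** Each provider has a private cost for every edge. Monotonicity in each separate bid no longer ensures truthfulness.

**Complementary Edges:** Every edge must be served. We cannot discard a sample of providers to estimate prices, because two discarded providers may be the only cheap suppliers of some edge.

Earlier work does not settle the question. The lower bounds for truthful bandits in [6]–[8] come from estimation error and are sub-linear. The budget-feasibility lower bounds in [4], [5] compare with a buyer who pays true costs, which is a more demanding benchmark than ours. The multi-parameter mechanisms of [5] require complement-free valuations. Section VI gives details.

Our contributions follow. Unless stated otherwise, models are equally good, costs are fixed, and truthfulness is in expectation over the whole horizon.

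First, for $K=1$, we show that every truthful mechanism loses a constant fraction of the benchmark if and only if there are at least two edges and three providers (Theorem 1).

Second, we find the exact optimal fraction under sub-linear selection regret. We do so for $K=1$ with the common stopping time of [1] (Theorem 2), and for all $K$ when edges may stop separately (Theorem 3).

Third, for separate stopping, we construct a mechanism that keeps a fraction $1/8$ regardless of the number of edges, the number of providers, and the cost range (Theorem 4). To our knowledge, this is the first constant-factor budget-feasible mechanism for multi-parameter sellers of complementary goods.

Fourth, for separate stopping, we determine the regret needed to keep a small fraction $\eta$, including its leading constant (Theorem 5).

Whether a market-independent fraction is possible with a common stopping time and linear regret remains open.

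## II. Model and Problem Formulation

### A. System Modeling

**Market:** There are $I$ edges, $N>K\ge1$ providers, and a budget $B$. Provider $n$ has private costs $c_n=(c_{i,n})_i\in[1,\rho]^I$, where $\rho>1$ and $c_{i,n}$ is its cost of serving edge $i$ for one slot. This is the auction subproblem of [1] with equal rewards and constant costs, so our lower bounds also apply to that more general setting.

**Prices:** Let $c_{i,(j)}$ be the $j$-th lowest cost on edge $i$, and put
$$\pi_i=c_{i,(K+1)},\qquad V(c)=K\sum_i\pi_i,\qquad W(c)=\sum_i\sum_{j\le K}c_{i,(j)}.$$
With known equal rewards and no exploration term, `AucLearn` spends $V$ per slot on honest providers. Our benchmark is its lifetime $B/V$. The comparator in [1] pays true costs and lasts $B/W\ge B/V$ slots.

Let $p_{i,n}$ and $q_{i,n}$ be the $K$-th and $(K+1)$-th lowest costs on edge $i$ among the providers other than $n$, with $q_{i,n}=\infty$ if $N=K+1$. Then
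$$\pi_i=\max\{p_{i,n},\min\{c_{i,n},q_{i,n}\}\}.\tag{1}$$
We use the same notation for a bid profile $b$.

**Mechanisms:** A mechanism may be randomized and interactive. In each slot it buys at most $K$ models per edge, from distinct providers. Its *lifetime* is the number of initial slots in which every edge has $K$ models. Under *common stopping*, as in [1], nothing is bought afterwards. Under *separate stopping*, later purchases are allowed but earn no credit. Common stopping is thus a special case of separate stopping.

A provider *bids* $b_n$ if it acts throughout as an honest provider with costs $b_n$. Let $x_{i,n}(b)$ be the expected number of purchases from $n$ on edge $i$, $P_n(b)$ the expected total payment to $n$, and $\tau(b)$ the expected lifetime. Fix a set $Q$ of $K$ providers and $n\in Q$. Any $K$ distinct providers include $n$ or a provider outside $Q$, so
$$x_{i,n}+\sum_{m\notin Q}x_{i,m}\ge\tau.\tag{2}$$
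Under common stopping we also have $x_{i,n}\le\tau$.

**Selection Regret:** We charge each purchase its excess over the $K$-th lowest cost:
$$\mathrm{Reg}(c)=\sum_{i,n}x_{i,n}(c)\,[c_{i,n}-c_{i,(K)}]^+ .$$
A non-optimal winner set on one edge in one slot contributes at most $K(\rho-1)$. A logarithmic number of such sets, as in [1], gives $\mathrm{Reg}=o(B)$.

### B. Problem Formulation and Algorithmic Challenges

**Definition 1 (Admissibility)** *Let $u_n(c)=P_n(c)-\langle c_n,x_n(c)\rangle$. A mechanism is admissible if, on all profiles, it is budget feasible ($\sum_nP_n\le B$), individually rational ($u_n\ge0$), and truthful:*
$$u_n(c_n,b_{-n})\ge P_n(b)-\langle c_n,x_n(b)\rangle=u_n(b)-\langle x_n(b),c_n-b_n\rangle.\tag{3}$$

**Definition 2 (Achievability)** *A pair $(\eta,\epsilon)$ is achievable in a market $(I,N,K,\rho)$ if there are admissible mechanisms, one for each $B$, such that for every fixed $c$, as $B\to\infty$,*
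$$\tau(c)\ge\eta B/V(c)-o(B),\qquad \mathrm{Reg}(c)\le\epsilon B+o(B).$$

**Algorithmic Goal:** We seek the achievable pairs. Lower bounds must cover all adaptive protocols, so we first remove the budget and the error terms.

**Lemma 1** *If $(\eta,\epsilon)$ is achievable, there are $[0,1]$-valued functions $x,P,\tau$ that satisfy (2), Definition 1 with $B=1$, $\tau\ge\eta/V$, and $\mathrm{Reg}\le\epsilon$. Under common stopping they also satisfy $x_{i,n}\le\tau$.*

*Proof.* Costs are at least $1$, so individual rationality and the budget place all values of $(x,P,\tau)/B$ in $[0,1]$. By Tychonoff's theorem, these functions have a cluster point in the product topology as $B\to\infty$. Each required inequality is a closed condition on finitely many values, and its violation tends to zero. It therefore holds at the cluster point. □

All our lower bounds use these normalized functions. They consequently remain valid if each fixed misreport may gain $o(B)$.

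We use three standard consequences of (3) [9], [10], with the other providers fixed.

- *Convexity:* $u_n$ is convex in $c_n$, with subgradient $-x_n$.
- *Envelope formula:* If $n$ has cost $w$ on every edge of a set $S$, raising $w$ from $w_0$ to $w_1$ lowers $u_n$ by $\int_{w_0}^{w_1}\sum_{i\in S}x_{i,n}\,dw$.
- *Weak monotonicity:* $\langle x_n(c)-x_n(c'),c_n-c'_n\rangle\le0$.

For $K=1$, inequality (2) and the budget also give
$$\textstyle\sum_nu_n+\tau W+\mathrm{Reg}\le1.\tag{4}$$

**Theorem 1** *Let $K=1$. If $I=1$ or $N=2$, then $(1,1)$ is achievable with common stopping. Otherwise there is $\eta_0=\eta_0(I,N,\rho)<1$ such that no pair with $\eta>\eta_0$ is achievable, even with separate stopping.*

*Proof.* If $I=1$ or $N=2$, give all edges to the provider with the lowest total bid. Pay it the second-lowest total bid per slot while the budget lasts. This price is at most $V$, and neither it nor the duration depends on the winner's bid. The mechanism is admissible, and its regret is at most $B$.

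Now let $I\ge2$ and $N\ge3$. If achievable fractions approach $1$, the compactness argument of Lemma 1 gives normalized functions with $\tau\ge1/V$. We derive a contradiction.

**Step I: Providers with no strict win.** Suppose $c_{i,n}\ge p_{i,n}$ for all $i$. At the profile $(p_n,c_{-n})$ we have $V=W$, so (4) gives $u_n=0$ there. By (3), $0\ge\langle x_n(c),c_n-p_n\rangle$. Hence $x_{i,n}(c)=0$ whenever $c_{i,n}>p_{i,n}$.

**Step II: An upper bound on utility.** Fix $L\in(1,\rho)$ and split the edges into nonempty sets $S_1,S_2$. Provider $j\in\{1,2\}$ has cost $1$ on $S_j$ and $\rho$ elsewhere. All other costs are $L$. Then $V=IL$ and $W=I$, so (4) gives $u_1+u_2\le(L-1)/L$. Choose $j$ such that $u_j\le k(L-1)/(IL)$, where $k=|S_j|$.

Let $u(w,z)$ be the utility of $j$ when its cost is $w$ on $S_j$ and $z$ elsewhere. By Step I, $u(L,1)=0$. Put $w_t=L-t(L-1)$ and $z_t=1+t(\rho-1)$. Convexity gives
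$$u(w_t,z_t)\le t(L-1)\,k/(IL).$$

**Step III: A lower bound on utility.** Let $V_0=kL+I-k<IL$. At the profiles $(w,z_t)$ with $w_t<w<L$, both $V$ and $W$ equal $V_0+O(t)$. Thus $\tau\ge1/V_0-O(t)$, and (4) gives $\mathrm{Reg}=O(t)$.

On $S_j$, provider $3-j$ has excess cost at least $\rho-L$, so it supplies $O(t)$. Providers $n\ge3$ supply nothing there, by Step I. By (2) and the envelope formula,
$$u(w_t,z_t)\ge t(L-1)\,(k/V_0-O(t)).$$
This contradicts Step II for small $t$. □

With equal rewards and common stopping, total reward is proportional to lifetime. In the markets of the second case, Theorem 1 therefore forces linear reward regret.

## III. Algorithm Design

Each algorithm collects bids once and has a target fraction $\eta$. Ties are broken by index. Write
$$T=\frac{\eta B}{V(b)},\qquad X_n=\frac{\eta B}{K\sum_ip_{i,n}}.$$
The quantity $X_n$ does not depend on $b_n$, and $X_n\ge T$ by (1).

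### A. Auctions without Regret

**Algorithm 1: Common Stopping, $K=1$**

1. Assign each edge to its lowest bidder. Let $C_n$ be the sum of the winning bids of $n$.
2. Run for $\eta B/W(b)$ slots, rounded randomly to an adjacent integer with the same mean.
3. Pay $P_n=\eta B\,[\ln(\sum_ip_{i,n}/W(b))+C_n/W(b)]$.

This is the Vickrey–Clarke–Groves (VCG) mechanism for a buyer who values lifetime logarithmically.

**Algorithm 2: Separate Stopping**

1. Select the $K$ lowest bidders on each edge.
2. If $n$ is selected on edge $i$, buy from it there in the first $\lfloor X_n\rfloor$ slots, at price $p_{i,n}$ per slot.

### B. Auctions with Elastic Purchases

Algorithm 2 overspends because $X_n$ can far exceed $T$. To track $T$, a provider's quantity must respond to its own losing bids. We achieve this through an estimate of $V$ that is *concave* in those bids. We insert the estimate into a penalty in a way that keeps utility convex, and obtain the purchases by differentiating that utility.

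Fix a strictly increasing, concave, continuously differentiable function $g$ on $[0,\infty)$ with
$$g(0)=0,\qquad g(1)=\theta<1,\qquad g(A)=1.$$
Define the supply curve $\sigma(z)=g^{-1}([1-z]^+)$. It is continuous and nonincreasing, is at most $A$, equals $1$ at $z=1-\theta$, and vanishes for $z\ge1$.

**Algorithm 3: Elastic Purchases**

1. For each $i,n$, let $\lambda_{i,n}$ be the least $\lambda>0$ with $\sum_{m\ne n}\min\{1,\sigma(b_{i,m}/\lambda)\}=K$. Set $s_{i,n}=\sigma(b_{i,n}/\lambda_{i,n})$.
2. Set $D_n=\sum_i(p_{i,n}+\min\{b_{i,n},q_{i,n}\})$ and $T_n=2\eta B/(KD_n)$.
3. Set $y_{i,n}=\min\{X_n,T_ns_{i,n}\}$.
4. Compute
$$U_n=\sum_i\Big[(\lambda_{i,n}-b_{i,n})y_{i,n}-\lambda_{i,n}\int_0^{y_{i,n}}g(\xi/T_n)\,d\xi\Big],\tag{5}$$
$$M_n=\sum_i\lambda_{i,n}\int_0^{y_{i,n}}(\xi/T_n)\,g'(\xi/T_n)\,d\xi.$$
5. Buy $x_{i,n}=y_{i,n}+(M_n/D_n)\,\mathbb I(b_{i,n}<q_{i,n})$, and pay $P_n=U_n+\langle b_n,x_n\rangle$.

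The second term of $x_{i,n}$ deters the manipulation of Section I: a provider must actually supply on the edges where its bid moves the estimate. By (1),
$$V/K\le D_n\le2V/K,\qquad\text{and so}\qquad T\le T_n\le2T.\tag{6}$$

### C. Purchase Rounding

Round each $x_{i,n}$ randomly to an adjacent integer with the same mean, and leave the payments unchanged. Let $T'=\lfloor T\rfloor-N$, assumed positive since otherwise our lifetime bound is trivial. We claim that edge $i$ can be served for $T'$ slots if
$$\textstyle\sum_n\min\{T,x_{i,n}\}\ge KT.\tag{7}$$

Suppose that $J$ providers have $\lfloor x_{i,n}\rfloor\ge T'$. If $J<K$, then by (7) the rounded quantities of the others total at least $(K-J)T-N\ge(K-J)T'$. In either case, at least $KT'$ purchases remain after capping each provider at $T'$.

Write these purchases, provider by provider, along the rows of a $K\times T'$ table, as in McNaughton's rule [14]. No column contains a provider twice, so the columns form $T'$ valid slots. All other purchases take place later.

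## IV. Theoretical Analysis

Truthfulness and individual rationality of the three algorithms are proved independently in Theorem 6.

The remaining lower bounds share one family of profiles. List the $IK$ model positions edge by edge, and deal them cyclically to the providers. Each edge gets $K$ distinct *owners*. Provider $n$ owns a set $S_n$ of $k_n$ edges, where
$$k_n\in\{\lfloor IK/N\rfloor,\lceil IK/N\rceil\},\qquad \textstyle\sum_nk_n=IK.$$
In the profile $c^*$, owners have cost $1$ and all other costs are $\rho$. The profile $c^n(w,z)$ changes the costs of $n$ to $w$ on $S_n$ and $z$ elsewhere. Thus $c^*=c^n(1,\rho)$.

For $w<\rho$ and $z>1$, the owners are the unique optimal selection on every edge, and
$$V(c^n(w,z))=K\big(\rho k_n+z(I-k_n)\big).\tag{8}$$

### A. Lifetime under Sub-Linear Regret

**Theorem 2** *Let $K=1$ and $I\ge2$. With common stopping, $(\eta,0)$ is achievable if and only if $\eta\le1/\Gamma_{\rm com}$, where*
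$$\Gamma_{\rm com}=1+\sum_n\ln\Big(1+\frac{(\rho-1)k_n}{I}\Big).$$

*Proof.* **Step I: Achievability.** Algorithm 1 has zero regret and expected lifetime $\eta B/W\ge\eta B/V$. If $n$ wins $k'_n$ edges, then $\sum_ip_{i,n}-W\le(\rho-1)k'_n$. Since $W\ge I$ and $\sum_nC_n=W$, the payments total at most
$$\eta B\Big[1+\sum_n\ln\big(1+(\rho-1)k'_n/I\big)\Big].$$
By concavity, this is at most $\eta B\,\Gamma_{\rm com}$.

**Step II: High losing bids cannot shorten the lifetime.** For the converse, apply Lemma 1. Call $m$ *active* if $k_m\ge1$. At least two providers are active. Fix $c=c^n(w,\rho)$ with $w<\rho$, and let $o_i$ be the owner's cost on edge $i$. We claim that $\tau(c)\ge\eta/W(c)$.

For small $\delta>0$, start from the following profile. On edge $i$, the owner has cost $o_i+\delta$, the other active providers have cost $o_i+2\delta$, and the inactive providers have cost $\rho$. Its lifetime is at least $\eta/(W(c)+2\delta I)$.

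Move the active providers to their costs in $c$, one at a time. The owner remains the unique cheapest provider on every edge. Zero regret, (2), and common stopping then imply that each owner supplies exactly $\tau$ and nobody else supplies anything.

When $m$ moves and the lifetime changes from $\tau$ to $\tau'$, weak monotonicity gives $-\delta k_m(\tau'-\tau)\le0$. So the lifetime never decreases. Letting $\delta\to0$ proves the claim.

**Step III: Total payment.** By Step II and the envelope formula,
$$u_n(c^*)\ge\int_1^\rho\frac{\eta k_n\,dw}{I+k_n(w-1)}=\eta\ln\Big(1+\frac{(\rho-1)k_n}{I}\Big).$$
Step II also gives $\tau(c^*)W(c^*)\ge\eta$. Substituting into (4) yields $\eta\,\Gamma_{\rm com}\le1$. □

**Remark 1** *Algorithm 1 keeps the same fraction of the larger benchmark $B/W$. Under the assumptions of Theorem 2, competing with critical prices is therefore exactly as hard as competing with true costs. With one edge, critical prices can be matched without loss.*

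**Theorem 3** *For every $K$, with separate stopping, $(\eta,0)$ is achievable if and only if $\eta\le1/\Gamma_{\rm sep}$, where*
$$\Gamma_{\rm sep}=\frac1K\sum_n\frac{\rho k_n}{I+(\rho-1)k_n}.$$
*In particular, $\Gamma_{\rm sep}\to\min\{I,N/K\}$ as $\rho\to\infty$.*

*Proof.* Algorithm 2 has zero regret and lifetime at least $T-1$. If $n$ wins $k'_n$ edges, these edges carry at most a fraction $\rho k'_n/(\rho k'_n+I-k'_n)$ of $\sum_ip_{i,n}$. This fraction is concave in $k'_n$, so the payments total at most $\eta B\,\Gamma_{\rm sep}$.

For the converse, fix $n$ and let $Y(w,z)=\sum_{i\in S_n}x_{i,n}(c^n(w,z))$. For $w<\rho$ and $z>1$, zero regret means that only owners supply. By (2) and (8),
$$Y(w,z)\ge\frac{\eta k_n}{K(\rho k_n+z(I-k_n))}.$$
For $w<w'<\rho$, weak monotonicity gives $Y(w,\rho)\ge Y(w',z)$. Letting $z\downarrow1$, we obtain
$$Y(w,\rho)\ge Y_n:=\frac{\eta k_n}{K(I+(\rho-1)k_n)}\qquad(1\le w<\rho).$$
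At $c^*$, provider $n$ therefore incurs cost at least $Y_n$. By the envelope formula, its utility is at least $(\rho-1)Y_n$. Hence $1\ge\sum_n\rho Y_n=\eta\,\Gamma_{\rm sep}$. □

### B. Regret and Lifetime Analysis of Elastic Purchases

We first show that the shares $s_{i,n}$ cover each edge without much excess.

**Lemma 2** *Fix an edge, omit its index, and order the providers so that $b_1\le\dots\le b_N$. Then:*

*(a) $\lambda_n\le p_n/(1-\theta)\le\pi/(1-\theta)$.*

*(b) $\sum_n\min\{1,s_n\}\ge K$.*

*(c) $\sum_{n>K}s_n\le K$, and hence $\sum_ns_n\le(A+1)K$.*

*(d) If $g(s)=s/2$, then $\sum_ns_n\le2K$.*

*Proof.* Let $F_n(\lambda)$ be the sum in Line 1. It is continuous, nondecreasing, and zero for small $\lambda$. At $\lambda=p_n/(1-\theta)$, at least $K$ of its terms equal $1$. So $\lambda_n$ exists and (a) holds. In particular,
$$\sigma(p_n/\lambda_n)\le1.\tag{9}$$

Since $F_1\le\dots\le F_N$, we have $\lambda_1\ge\dots\ge\lambda_N$. Thus $s_n\ge\sigma(b_n/\lambda_N)$, and $F_N(\lambda_N)=K$ gives (b).

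Put $\sigma_n=\sigma(b_n/\lambda_1)\ge s_n$. As $p_1=b_{K+1}$, (9) gives $\sigma_n\le1$ for $n>K$. These values are terms of $F_1(\lambda_1)=K$, which proves (c).

For (d), we have $\sigma(z)=2[1-z]^+$. Put $\sigma'_n=\sigma(b_n/\lambda_{K+1})$, so that $s_n\le\sigma'_n$ for $n>K$. If $\sigma'_{K+1}=0$, at most $K$ shares are nonzero, and we are done.

Otherwise, since $p_{K+1}=b_K$, (9) gives $\sigma'_n\le1$ for $n\ge K$. The equation $F_{K+1}(\lambda_{K+1})=K$ then yields
$$\sum_ns_n\le\sigma'_{K+1}+\sum_{n\le K}\big(s_n+[1-\sigma'_n]^+\big).\tag{10}$$
For $n\le K$,
$$s_n-1\le\sigma_n-\sigma_{K+1}=2(b_{K+1}-b_n)/\lambda_1\le\sigma'_n-\sigma'_{K+1}.$$
So a summand in (10) is at most $2-\sigma'_{K+1}$ if $\sigma'_n\le1$, and at most $2$ otherwise. The first case holds for $n=K$, which proves (d). □

**Lemma 3** *Let $\kappa=\max_{0\le s\le A}sg'(s)$, and suppose $\sum_ns_{i,n}\le\bar sK$ on every edge. Then Algorithm 3 has lifetime at least $T-N-1$, and*
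$$\sum_nP_n\le\frac{2\bar s\,\eta B}{1-\theta},\qquad \mathrm{Reg}\le\frac{\eta B}{1-\theta}\Big(2\theta+\frac\kappa K\Big).$$

*Proof.* **Step I: Lifetime.** Both $X_n$ and $T_n$ are at least $T$, so $x_{i,n}\ge T\min\{1,s_{i,n}\}$. Lemma 2(b) gives (7), and Section III-C applies.

**Step II: Payments.** We have $\sum_ib_{i,n}\mathbb I(b_{i,n}<q_{i,n})\le D_n$. Also $sg'(s)\le g(s)$ by concavity. Therefore
$$P_n\le\sum_i\lambda_{i,n}\Big[y_{i,n}-\int_0^{y_{i,n}}g(\xi/T_n)\,d\xi\Big]+M_n\le\sum_i\lambda_{i,n}y_{i,n}.$$
By (6), $y_{i,n}\le2Ts_{i,n}$. By Lemma 2(a), the total is at most $2T\bar sK\sum_i\pi_i/(1-\theta)$, which is the stated bound.

**Step III: Regret from the terms $y_{i,n}$.** If $b_{i,n}>b_{i,(K)}$, then $p_{i,n}=b_{i,(K)}$. If also $y_{i,n}>0$, then $b_{i,n}<\lambda_{i,n}\le b_{i,(K)}/(1-\theta)$. Each such purchase thus has excess at most $\theta\pi_i/(1-\theta)$. By Lemma 2(c), these purchases total at most $2TK$ per edge. They contribute at most $2\theta\eta B/(1-\theta)$.

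**Step IV: Regret from the terms $M_n/D_n$.** On each edge, at most one provider satisfies $b_{i,(K)}<b_{i,n}<q_{i,n}$, and its bid is $\pi_i$. Since $D_n\ge\sum_i\pi_i$, these purchases contribute at most $\max_nM_n$. Finally,
$$M_n\le\kappa X_n\sum_i\lambda_{i,n}\le\frac{\kappa\,\eta B}{K(1-\theta)}.\qquad\square$$

**Theorem 4** *With separate stopping, in every market, Algorithm 3 with $g(s)=s/2$ and $\eta=1/8$ is admissible. For every outcome of the rounding, it pays at most $B$ and has lifetime at least $B/(8V)-N-1$. Its quantities and payments are computable in polynomial time, without knowing $\rho$.*

*Proof.* Apply Lemma 3 with $\theta=1/2$ and, by Lemma 2(d), $\bar s=2$. The equation in Line 1 is piecewise linear in $1/\lambda$ with $O(N)$ pieces. The other lines require only arithmetic and comparisons. □

By Theorem 3, a market-independent fraction requires linear regret. We now determine how much. Let $\epsilon^*_K(\eta)$ be the infimum of the values $\epsilon$ for which $(\eta,\epsilon)$ is achievable with separate stopping in every market with the given $K$.

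**Theorem 5** *For every fixed $K$, as $\eta\to0$,*
$$\epsilon^*_K(\eta)=(1+o(1))\,\frac{\eta}{K\ln(1/\eta)}.$$
*The lower bound has the following explicit form, under either stopping rule. Let $0<\eta\le1$, $0<\delta<1/4$, $I=\lceil1/(\delta\eta)\rceil$, $N=IK$, and $\rho\ge1+I/\delta$. If $(\eta,\epsilon)$ is achievable in this market, then*
$$\epsilon\ge\frac{(1-4\delta)\,\eta}{K\ln(2/(\delta^3\eta))}.\tag{11}$$

*Proof.* **Step I: Low regret limits the effect of losing bids.** In the stated market, each provider owns one edge. Apply Lemma 1. By the budget, some provider $n$ has $u_n(c^*)\le1/(IK)\le\delta\eta/K$. Write $u(w,z)=u_n(c^n(w,z))$, $\Delta=\rho-1$, and $z_0=1+\delta\Delta/I$.

At $c^n(1,z)$, each purchase from $n$ outside $S_n$ has excess $z-1$. These purchases therefore total at most $\epsilon/(z-1)$. Integrating from $z_0$ to $\rho$ gives
$$u(1,z_0)\le\delta\eta/K+\epsilon\ln(I/\delta).\tag{12}$$

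**Step II: Low losing bids force a large utility.** By (8) and $I\le\delta\Delta$,
$$V(c^n(w,z_0))\le K(I+\Delta+\delta\Delta)\le K\Delta(1+2\delta).$$
On the edge owned by $n$, non-owners have excess $\rho-w$. Together they supply at most $\epsilon/(\rho-w)$. By (2) and the envelope formula,
$$u(1,z_0)\ge\int_1^{\rho-\delta\Delta}\Big(\frac{\eta}{K\Delta(1+2\delta)}-\frac{\epsilon}{\rho-w}\Big)dw\ge\frac{(1-3\delta)\eta}{K}-\epsilon\ln\frac1\delta.$$
Combining this with (12) and $I\le2/(\delta\eta)$ proves (11). Taking $\delta=1/\ln(1/\eta)$ gives the asymptotic lower bound.

**Step III: A matching supply curve.** For small $\eta$, set
$$A=\frac1{8\eta},\qquad h=\ln\frac1\eta,\qquad\Lambda=\ln\Big(1+\frac Ah\Big),\qquad g(s)=\frac{\ln(1+s/h)}{\Lambda}.$$
Then $g(A)=1$, $\kappa\le1/\Lambda$, and $\theta\le1/(h\Lambda)\le1/2$. By Lemma 2(c), we may take $\bar s=2A$ in Lemma 3. The payments total at most $8A\eta B=B$, and
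$$\mathrm{Reg}\le\frac{1+2K/h}{1-\theta}\cdot\frac{\eta B}{K\Lambda}.$$
This bound does not depend on $I$, $N$, or $\rho$. Since $\Lambda=(1+o(1))\ln(1/\eta)$, it matches the lower bound. □

### C. Economic Guarantees Analysis

**Theorem 6** *Algorithms 1–3 are truthful and individually rational in expectation.*

*Proof.* Fix $n$ and the other bids. Let $c$ be the cost vector of $n$ and $b$ its bid, and omit the index $n$.

*Algorithm 1:* Honest utility is $u(c)=\eta B\ln(\sum_ip_i/W(c))\ge0$. If $S$ is the set of edges won with bid $b$, then $W(c)-W(b)\le\sum_{i\in S}(c_i-b_i)$. Concavity of the logarithm gives
$$u(c)\ge u(b)-\frac{\eta B}{W(b)}\sum_{i\in S}(c_i-b_i),$$
which is (3).

*Algorithm 2:* On each edge the provider faces a price and a quantity that do not depend on its bid. Honest bidding accepts every profitable offer and rejects every offer that would incur a loss.

*Algorithm 3:* None of $\lambda_i,p_i,q_i,X$ depends on the provider's bid. Write $d(b)=KD(b)/(2\eta B)$ for the reciprocal of $T_n$, and define
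$$J(y,b)=\sum_i\Big[(\lambda_i-b_i)y_i-\lambda_i\int_0^{y_i}g(\xi d(b))\,d\xi\Big].$$
The derivative in $y_i$ is $\lambda_i(1-b_i/\lambda_i-g(y_id(b)))$, which is decreasing. So Line 3 maximizes $J(\cdot,b)$ over $[0,X]^I$. Honest utility is therefore $U(b)=\max_yJ(y,b)\ge J(0,b)=0$.

Concavity of $g$ and of the minimum gives
$$g(\xi d(c))\le g(\xi d(b))+\xi d(b)\,g'(\xi d(b))\,\frac{D(c)-D(b)}{D(b)},$$
$$D(c)-D(b)\le\sum_i\mathbb I(b_i<q_i)(c_i-b_i).$$
Let $y$ be the vector chosen at $b$. Since $M(b)\ge0$,
$$U(c)\ge J(y,c)\ge U(b)-\langle y,c-b\rangle-\frac{M(b)}{D(b)}\big(D(c)-D(b)\big)\ge U(b)-\langle x(b),c-b\rangle.$$
This is (3). Rounding preserves all expected utilities. □

## V. Numerical Illustration

Table I evaluates Theorems 2 and 3. Its second row uses the six models and the bid range $[5,15]$ from the experiments of [1]. The entries are worst-case guarantees over cost profiles, not simulation results.

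TABLE I: Optimal lifetime fraction under sub-linear regret ($K=1$, $N$ divides $I$)

| $N$ | $\rho$ | Common stopping | Separate stopping |
|---|---|---|---|
| 2 | 3 | 0.419 | 0.667 |
| 6 | 3 | 0.367 | 0.444 |
| 6 | 100 | 0.055 | 0.175 |
| 50 | 100 | 0.018 | 0.030 |

Simply running critical-price auctions for a fixed $\lfloor B/(I\rho)\rfloor$ slots is truthful and keeps a fraction $1/\rho$. In the second row, the best common-stopping mechanism with sub-linear regret improves this only from $0.333$ to $0.367$. With separate stopping and linear regret, Theorem 4 guarantees $0.125$ in every market.

## VI. Related Work

**Auction-Based Bandits:** Gao et al. [2] combine upper confidence bounds with critical payments under a budget. Zhang et al. [1] add stochastic bids and multiple edges. Deterministic truthful bandit auctions face $\Omega(T^{2/3})$ regret over $T$ rounds [6], [7], and randomization avoids this barrier for welfare [15]. Chen, Feng, and Zhao [8] prove a regret–incentive trade-off for procurement with frozen payment estimates. Those lower bounds concern a single private parameter and arise from learning. Ours are linear in the budget and hold when there is nothing to learn.

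**Budget-Feasible Procurement:** Singer [3] introduced budget-feasible mechanisms. Chan and Chen [4] prove a logarithmic lower bound for multi-unit sellers against the true-cost optimum. Step III of Theorem 2 uses the same integration of information rents. Step II is what makes it apply against critical prices.

The closest work is by Neogi, Pashkovich, and Swamy [5]. For multi-parameter sellers, they obtain constant factors for XOS valuations and a logarithmic factor for subadditive valuations, against a benchmark that discounts one seller. Their mechanisms discard a random sample of sellers. Lifetime is a minimum over edges and is not subadditive, so those results do not apply here.

**Techniques:** Designing a mechanism through a convex utility function follows Rochet [9]. Changing losing bids under weak monotonicity follows Nisan and Ronen [10]. Offers that are independent of a bidder's own bid are standard in competitive auctions [13], and logarithmic VCG objectives appear in [12]. Anari, Goel, and Nikzad [11] use smooth supply curves with a seller-specific scale that is independent of the seller's bid, as Line 1 of Algorithm 3 does. The new element is the penalty in (5), which lets quantities depend on a provider's own losing bids.

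## VII. Discussions

### A. Unknown Qualities and Stochastic Costs

Algorithm 3 extends to learning under separate stopping, at a loss equal to the ratio of the reward bounds. Suppose rewards lie in $[r_0,1]$ with $r_0>0$, and are i.i.d. over time with unknown means $r_{i,n}$. Suppose costs are i.i.d. over time and independent of rewards. Providers know their mean costs $c_{i,n}$ and accept a binding contract at the start.

Put $z_{i,n}=c_{i,n}/r_{i,n}$. The benchmark now selects the $K$ lowest values of $z_{i,n}$ and pays each winner $r_{i,n}z_{i,(K+1)}$. Let $V_r$ be its spending per slot, and charge each purchase the regret $[c_{i,n}-r_{i,n}z_{i,(K)}]^+$.

**Corollary 1** *Take the parameters of Theorem 4 or of Step III of Theorem 5, and let $\epsilon B$ be the regret bound from Lemma 3. In the setting above, for large $B$, an admissible mechanism has expected lifetime at least $r_0\eta B/V_r-o(B)$ and expected regret at most $\epsilon B+o(B)$.*

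*Proof.* Explore in round-robin order for $N\lceil B^{2/3}\rceil$ slots, paying $\rho$ per purchase, and obtain empirical means $\hat r$. Run Algorithm 3 on the bids $b_{i,n}/\hat r_{i,n}$ with the remaining budget. Keep its payments, and round $x_{i,n}/\hat r_{i,n}$ in place of $x_{i,n}$.

The estimates do not depend on bids, and expected costs equal $\sum x_{i,n}c_{i,n}/\hat r_{i,n}$. So Theorem 6 and Lemma 3 apply conditionally on $\hat r$. The quantities only increase, so (7) still holds, and they total at most $B$ by individual rationality. Finally, $\hat r\to r$ in probability and $V_r\ge r_0K\sum_iz_{i,(K+1)}$. Both bounds follow by bounded convergence. □

### B. Open Questions

Algorithm 3 needs separate stopping, because it buys different totals on different edges. With common stopping our lower bounds still hold, but we do not know whether linear regret permits a market-independent fraction. For separate stopping and $K=1$, the best market-independent fraction lies in $[1/8,1)$, and we have not determined it.

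## VIII. Conclusion

A shared budget couples per-edge auctions through their losing bids. For equally good models and fixed costs, we determined the exact lifetime that truthful mechanisms can keep with sub-linear selection regret, for $K=1$ under common stopping and for all $K$ under separate stopping. With separate stopping, buying some service from the providers who set prices restores a constant fraction of the lifetime. For small fractions, we determined the regret this requires, including the leading constant.
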